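\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NN}{{\mathsf N}}
\newcommand{\CC}{{\mathsf C}}
\newcommand{\II}{\bar I}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Interference Cancellation by Separate Sensors on a Gaussian Field: Exact Rates for Balanced Weak Many-to-One Channels with a Strong Primary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors on a correlated field can cancel part of each other's interference without exchanging measurements. We study $K$ sensors on a Gaussian field with arbitrary covariance. Each reports to its own receiver, and all of them interfere with a primary link. We assume that the squared cross gains sum to less than one, that the primary power $P_0$ exceeds an explicit threshold, and that the sensor powers are balanced, meaning that raising them cannot lower the attainable interference power. For the many-to-one channel, the largest primary rate compatible with interference-free distortion at every sensor is then exactly $\frac12\log(1+P_0/(1+Q))$, where $Q$ is the value of a semidefinite program. The same point maximizes the sum rate. If the sensors know the primary message and their receivers can remove its signal, we obtain the exact primary rate at every balanced distortion vector, under the same kind of threshold. The optimal scheme is uncoded, with rotations built from anticommuting matrices. The converse covers all codes and rests on a stability form of the entropy power inequality.
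\end{abstract}

\section{Introduction}

Wu, Vishwanath and Arapostathis \cite{WVA06} proposed the interference channel (IFC) with degraded message sets as a model of sensors that help one another because they observe a correlated field. They represented the correlation by a message known to both transmitters, and found the rate region for weak interference and Gaussian inputs. The restriction on the inputs was removed in \cite{WVA07,JV09}. They also asked what happens with more than two users, and when a transmitter has only a lossy version of another's data.

A correlated field raises both questions, since every measurement is a lossy version of all the others. This paper treats the field itself. We ask how much interference $K$ separately encoding sensors must inflict on a link that shares their band.

The field $(S_1,\dots,S_K)$ is i.i.d.\ in time with law $\mathcal N(0,\Sigma)$, where $\Sigma_{kk}=1$. Sensor $k$ observes only $S_k$, and there is one channel use per sample. A primary transmitter sends a uniform message $W$ of rate $R$, independent of the field. The channel is
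\begin{equation}\label{eq:channel}
\begin{split}
Y_0&=X_0+\textstyle\sum_{k=1}^K b_kX_k+Z_0\,,\\
Y_k&=X_k+a_kX_0+Z_k\,,\qquad k=1,\dots,K\,,
\end{split}
\end{equation}
with real gains, $b_k\neq0$, independent standard Gaussian noises, and average power constraints $P_0,P_1,\dots,P_K$. The choice $a_k=0$ gives the usual many-to-one IFC. We consider two settings:
\begin{itemize}
\item \emph{no sharing}, where $X_k^n=f_k(S_k^n)$;
\item \emph{degraded message sets}, where $X_k^n=f_k(S_k^n,W)$.
\end{itemize}
A tuple $(R,D_1,\dots,D_K)$ is achievable if, along some sequence of codes, Receiver $0$ decodes $W$ with vanishing error probability and Receiver $k$ estimates $S_k^n$ with limiting mean squared error at most $D_k$. We write $\CC(x)=\frac12\log(1+x)$, with natural logarithms, and $P=(P_1,\dots,P_K)$. Vectors are compared coordinatewise.

For independent messages, the sum capacity of the many-to-one IFC with $\sum_kb_k^2\le1$ is \cite{AV09}
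\begin{equation}\label{eq:AV}
\CC\Bigl(\frac{P_0}{1+\sum_kb_k^2P_k}\Bigr)+\sum_{k=1}^K\CC(P_k)\,,
\end{equation}
and the capacity region is known to within a constant gap \cite{BPT10}. Less is known for correlated sources. On the two-user weak IFC, uncoded transmission is optimal under certain conditions, which include a signal-to-noise ratio below a correlation-dependent threshold \cite{EG15}. Inner and outer bounds for the two-user cognitive channel are given in \cite{HN10}. On multiple access and broadcast channels, uncoded transmission is known to be optimal at low power \cite{LT10} or under matching conditions on the source and the channel \cite{Gastpar08,TCDS17}. We know of no exact result for an interference network with many sensors and a general covariance.

Our answer involves two semidefinite programs. For $p\in[0,\infty)^K$ let
\begin{align}
Q(p)&=\min\Bigl\{\sum_{j,k}b_jb_k\Sigma_{jk}\Gamma_{jk}\;:\;\Gamma\succeq0,\ \Gamma_{kk}=p_k\Bigr\}\,,\label{eq:Q}\\
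Q_+(p)&=\max\Bigl\{\sum_k\lambda_kb_k^2p_k\;:\;0\preceq\diag(\lambda)\preceq\Sigma\Bigr\}\,.\label{eq:Qplus}
\end{align}
The second is a weighted form of minimum trace factor analysis \cite{Shapiro82,SCPW12}. It is continuous and nondecreasing in $p$. Its dual is \eqref{eq:Q} with the constraints relaxed to $\Gamma_{kk}\ge p_k$, which is strictly feasible, so
\begin{equation}\label{eq:dual}
Q_+(p)=\inf_{p'\ge p}Q(p')\,.
\end{equation}
We will see that $Q(p)$ is the interference power of an uncoded scheme in which sensor $k$ uses power $p_k$. We call $p$ \emph{balanced} if $Q(p)=Q_+(p)$, that is, if raising some of the powers cannot lower $Q$. Remark~\ref{rem:balanced} gives several families of examples.

In this paper we show that, for weak interference, balanced powers and a sufficiently strong primary, the term $\sum_kb_k^2P_k$ in \eqref{eq:AV} is replaced by exactly $Q(P)$. The number of sensors, their signal-to-noise ratios and the interference power may all be arbitrarily large, and so may the gain over \eqref{eq:AV}. With degraded message sets we obtain the corresponding extension of the region of \cite{WVA06} at balanced points, provided the sensors' receivers can remove the primary signal.

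The difficulty lies in the converse. The usual argument bounds the output entropy at Receiver $0$ by a variance, and bounds the entropy of the interference by the entropy power inequality (EPI). For correlated sensors these two bounds are extremal at different inputs. The variance is largest when the signals add, and the entropy is smallest when they cancel. One must therefore exclude codes whose sum has large power but small entropy, as happens under lattice alignment. Lemma~\ref{lem:stab} does this. The EPI has no such stability in general \cite{CFP18}, and the stability results we know of assume log-concavity or a Poincar\'e inequality \cite{CFP18,FIL16}, which cannot be assumed of a code.

\section{The capacity of the Gaussian many-to-one IFC with balanced sensors and a strong primary}

For $0\le p\le P$ define
\begin{equation}
\beta=\sum_kb_k^2\,,\qquad
L=\sum_k\abs{b_k}\sqrt{1+P_k}\,,\qquad
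M(p)=\sqrt{P_0}+\sum_k\abs{b_k}\sqrt{P_k-p_k}\,,
\end{equation}
and let $\gamma_k=a_k\sqrt{P_0}+\sgn(b_k)\sqrt{P_k-p_k}$. We say that \emph{the primary signal is removable at $p$} if, for each $k\ge1$, Receiver $k$ is told $W$, or $\gamma_k=0$, or
\begin{equation}\label{eq:remove}
\frac{\gamma_k^2}{1+p_k}\ge\frac{M(p)^2}{1+Q(p)}\,.
\end{equation}
This holds at $p=P$ on the many-to-one IFC. It holds at every $p$ when the $\abs{a_k}$ are large enough.

\begin{thm}\label{thm:main}
Let $\beta<1$ and $0\le p\le P$, and assume that
\begin{equation}\label{eq:strong}
P_0\ \ge\ \frac{50\,L^2\,(1+Q_+(p))}{1-\beta}\,.
\end{equation}

(a) With degraded message sets, every achievable tuple with $D_k\le1/(1+p_k)$ for all $k$ satisfies
\begin{equation}\label{eq:dms}
R\le\CC\Bigl(\frac{M(p)^2}{1+Q_+(p)}\Bigr)\,.
\end{equation}

(b) With no sharing, if \eqref{eq:strong} holds for $p=P$, every achievable tuple satisfies
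\begin{equation}\label{eq:noshare}
R\le\CC\Bigl(\frac{P_0}{1+Q_+(P)}\Bigr)+\max_k\frac12\log\bigl((1+P_k)D_k\bigr)\,.
\end{equation}

Both bounds hold for all $a_k$, even if Receivers $1,\dots,K$ are told $W$. If $p$ is balanced and the primary signal is removable at $p$ (where $p=P$ in part (b)), then equality is achievable with $D_k=1/(1+p_k)$.
\end{thm}

\begin{IEEEproof}

\emph{Achievability:} We use the anticommuting matrices familiar from Tsirelson's theorem \cite{Tsirelson80} and from orthogonal designs \cite{TJC99}. For $1\le i\le K$ let
\begin{equation*}
E_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(K-i)}\,.
\end{equation*}
These real symmetric matrices square to the identity and anticommute. Hence the matrices $E(\xi)=\sum_i\xi_iE_i$, $\xi\in\mathbb R^K$, satisfy
\begin{equation}\label{eq:cliff}
E(\xi)E(\xi')+E(\xi')E(\xi)=2(\xi\cdot\xi')\,I\,.
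\end{equation}

Write a minimizer of \eqref{eq:Q} as $\Gamma_{jk}=\xi^{(j)}\cdot\xi^{(k)}$. Let $c(W)$ be a codeword of a Gaussian channel code whose words have power at most one. On each block of $2^K$ samples, send
\begin{equation}
X_0=\sqrt{P_0}\,c(W)\,,\qquad
X_k=E(\xi^{(k)})S_k+\sgn(b_k)\sqrt{P_k-p_k}\,c(W)\,.
\end{equation}
By \eqref{eq:cliff}, $E(\xi^{(k)})$ is $\sqrt{p_k}$ times an orthogonal matrix, so the power constraints hold. For $p=P$ the sensors do not use $W$.

The vector $\sum_kb_kE(\xi^{(k)})S_k$ is Gaussian and independent of $W$. By \eqref{eq:cliff} and the symmetry of $\Sigma$, its covariance is
\begin{equation}
\sum_{j,k}b_jb_k\Sigma_{jk}E(\xi^{(j)})E(\xi^{(k)})=Q(p)\,I\,.
\end{equation}
Receiver $0$ therefore sees $M(p)c(W)$ in white Gaussian noise of variance $1+Q(p)$. It can decode at any rate below $\CC(M(p)^2/(1+Q(p)))$.

Receiver $k$ sees $\gamma_kc(W)$ in white Gaussian noise of variance $1+p_k$. By removability, it either has no such term, or knows $W$, or can decode $W$. It subtracts the term, undoes the rotation and forms the linear estimate of $S_k$, whose error is $1/(1+p_k)$. Decoding errors add a vanishing amount, because the codewords have bounded power. For balanced $p$ this gives equality in \eqref{eq:dms} and \eqref{eq:noshare}.

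\bigskip
\emph{Converse:} Fix a code of length $n$. From now on all signals are vectors in $\mathbb R^n$, and $Z,Z',Z''$ are standard Gaussian vectors independent of everything else. We use the normalized quantities
\begin{equation*}
\langle A,B\rangle=\tfrac1n\Exp[A\cdot B]\,,\quad
\norm A^2=\langle A,A\rangle\,,\quad
\II=\tfrac2nI\,,\quad
\NN(A|U)=\frac{e^{2h(A|U)/n}}{2\pi e}\,.
\end{equation*}
Then $\NN(A|U,W)=\NN(A|W)e^{-\II(A;U|W)}$. By the maximum entropy property,
\begin{equation}\label{eq:maxent}
\NN(A|U)\le\norm{A-\phi(U)}^2\quad\text{for every function }\phi\,.
\end{equation}
We use four published facts.
\begin{enumerate}
\item[F1.] The conditional EPI \cite{EK11}: if $A$ and $B$ are independent given $U$, then $\NN(A+B|U)\ge\NN(A|U)+\NN(B|U)$.
\item[F2.] Costa's inequality \cite{Costa85}: for $0\le t\le T$,
\[
\NN(A+\sqrt tZ)\ge(1-t/T)\,\NN(A)+(t/T)\,\NN(A+\sqrt TZ)\,.
\]
It remains true given $W$, since $\NN(\cdot|W)$ is a geometric mean over the finitely many values of $W$, and geometric means are superadditive.
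\item[F3.] Talagrand's inequality \cite{Talagrand96}: any $A$ can be coupled with $G_0\sim\mathcal N(0,\nu I)$ so that $\Exp\abs{A-G_0}^2\le2\nu D(P_A\|P_{G_0})$. Its use in converses for the IFC is due to Polyanskiy and Wu \cite{PW16}.
\item[F4.] The I-MMSE formula \cite{GSV05}: if $U_s=\sqrt sH+Z$, then
\[
\tfrac{d}{ds}\II(H;U_s|W)=\norm{H-\Exp[H|U_s,W]}^2\,.
\]
\end{enumerate}

Let $Y_k'=X_k+Z_k$. Define $u_k$ and $q_k$ by
\begin{equation}
\NN(Y_k'|W)=1+u_k\,,\qquad q_k=\norm{X_k-\Exp[X_k|W]}^2\,,
\end{equation}
so that $0\le u_k\le q_k\le P_k$. Since $\II(S_k;Y_k'|W)=\log(1+u_k)$, we have
\begin{equation}\label{eq:dist}
\NN(S_k|Y_k',W)=\frac1{1+u_k}\,.
\end{equation}
The pair $(Y_k,W)$ is a function of $(Y_k',W)$. By \eqref{eq:maxent}, the mean squared error at Receiver $k$ is therefore at least $1/(1+u_k)$.

Next define
\begin{equation}
A=\sum_kb_k\bigl(Y_k'-\Exp[Y_k'|W]\bigr)\,,\quad
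v=\norm A^2\,,\quad\nu=\NN(A|W)\,,\quad t=1-\beta\,.
\end{equation}
The triangle inequality gives $v\le L^2$. Given $W$, the vector $Y_0-\Exp[Y_0|W]$ has the law of $A+\sqrt tZ$. With $m=\norm{\Exp[Y_0|W]-\Exp Y_0}$, it follows that
\begin{equation}\label{eq:ratio}
e^{\II(W;Y_0)}=\frac{\NN(Y_0)}{\NN(Y_0|W)}\le\frac{m^2+v+t}{\NN(A+\sqrt tZ|W)}\,.
\end{equation}
Since $\norm{\Exp[X_k|W]}^2\le P_k-q_k$, we have $m\le M(q)$. With no sharing, $\Exp[X_k|W]$ is constant and $m\le\sqrt{P_0}$.

Three lemmas control the denominator of \eqref{eq:ratio}. The first is an EPI for functions of a Gaussian field. Its proof adapts the device of conditioning on a remote source, which comes from multiterminal source coding \cite{Oohama98,WTV08,WCW10}.

\medskip
\begin{lem}\label{lem:epi}
$\nu\ge\beta+Q_+(u)$.
\end{lem}

\emph{Proof of Lemma~\ref{lem:epi}:}
Let $\lambda$ be feasible in \eqref{eq:Qplus}, so that $0\le\lambda_k\le1$. Realize the field as $S_k=V_k+\sqrt{\lambda_k}\,B_k$. Here $V$ is i.i.d.\ in time with law $\mathcal N(0,\Sigma-\diag(\lambda))$, and the $B_k$ are independent standard Gaussian vectors. Given $(V,W)$, the $Y_k'$ are independent, and the law of $Y_k'$ depends only on $(V_k,W)$. By F1,
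\begin{equation}\label{eq:epi1}
\nu\ge\NN(A|V,W)\ge\sum_kb_k^2(1+u_k)\,e^{-\II(V_k;Y_k'|W)}\,.
\end{equation}

Suppose $\lambda_k<1$. We can write $V_k=(1-\lambda_k)S_k+\sqrt{\lambda_k(1-\lambda_k)}\,B_k'$, with $B_k'$ standard Gaussian and independent of $(S_k,Y_k',W)$. By F1 and \eqref{eq:dist},
\begin{equation}
e^{-\II(V_k;Y_k'|W)}=\frac{\NN(V_k|Y_k',W)}{1-\lambda_k}
\ge\frac{1-\lambda_k}{1+u_k}+\lambda_k=\frac{1+\lambda_ku_k}{1+u_k}\,.
\end{equation}
If $\lambda_k=1$, then $V_k=0$ and the same lower bound holds. Substituting in \eqref{eq:epi1} and maximizing over $\lambda$ proves the lemma. \hfill$\square$

\medskip
The second lemma says that a little information cannot reveal much of the power of $A$, unless some sensor has $q_k>u_k$. Put $\ell_k=\abs{b_k}\sqrt{1+P_k}$, so that $L=\sum_k\ell_k$, and let
\begin{equation}\label{eq:Delta}
\Delta=L\sum_k\ell_k\,\frac{q_k-u_k}{1+P_k}\,.
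\end{equation}

\begin{lem}\label{lem:spread}
For every $U$ jointly distributed with $(A,W)$,
\begin{equation}\label{eq:spread}
\norm{\Exp[A|U,W]}^2\le L^2\,\II(A;U|W)+\Delta\,.
\end{equation}
\end{lem}

\emph{Proof of Lemma~\ref{lem:spread}:}
Both sides depend only on the law of $(A,W,U)$. We may thus take $U$ independent of $(Y_1',\dots,Y_K')$ given $(A,W)$. Then $\II(Y_k';U|W)\le\iota$, where $\iota=\II(A;U|W)$. By \eqref{eq:maxent}, the error in estimating $Y_k'$ from $(U,W)$ is at least $(1+u_k)e^{-\iota}\ge(1+u_k)(1-\iota)$. Subtracting this from $1+q_k$ gives
\begin{equation*}
\norm{\Exp[Y_k'|U,W]-\Exp[Y_k'|W]}^2\le q_k-u_k+(1+P_k)\iota\,.
\end{equation*}
The triangle and Cauchy--Schwarz inequalities now give
\begin{equation*}
\norm{\Exp[A|U,W]}^2\le\Bigl(\sum_k\ell_k\sqrt{\iota+\tfrac{q_k-u_k}{1+P_k}}\,\Bigr)^2\le L^2\iota+\Delta\,,
\end{equation*}
as claimed. \hfill$\square$

\medskip
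The third lemma is the main step. Under \eqref{eq:spread}, adding noise turns a definite fraction of the excess power $v-\nu$ into entropy power. The fraction does not depend on $n$.

\medskip
\begin{lem}\label{lem:stab}
Let $A$ be any random vector with $\Exp[A|W]=0$, $v=\norm A^2\le L^2$ and $\nu=\NN(A|W)>0$. Suppose that \eqref{eq:spread} holds for every $U$, with some $\Delta\ge0$. Then for every $t>0$,
\begin{equation}\label{eq:stab}
\NN(A+\sqrt tZ|W)\ \ge\ \nu+t+\frac{t}{t+40L^2}\,(v-\nu-7\Delta)^+\,.
\end{equation}
\end{lem}

\emph{Proof of Lemma~\ref{lem:stab}:}
If $v-\nu\le7\Delta$, the claim is F1. Assume the contrary.

\emph{Step 1: splitting off a Gaussian part.} Apply F3 for each value of $W$. This gives $G_0\sim\mathcal N(0,\nu I)$, independent of $W$, with
\begin{equation*}
\norm{A-G_0}^2\le\frac{2\nu}n\Bigl(\frac n2\log(2\pi\nu)+\frac{nv}{2\nu}-h(A|W)\Bigr)=v-\nu\,.
\end{equation*}
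Hence $\langle A,G_0\rangle\ge\nu$. Let $G=\langle A,G_0\rangle G_0/\nu$ and $H=A-G$, and write $g=\norm G^2$ and $\eta=\norm H^2$. Then $G\sim\mathcal N(0,gI)$ is independent of $W$, and
\begin{equation}\label{eq:split}
\Exp[H|W]=0\,,\quad\langle G,H\rangle=0\,,\quad g+\eta=v\,,\quad g\le L^2\,,\quad\eta\le v-\nu\,.
\end{equation}

\emph{Step 2: the remainder is hard to estimate.} Let $U_s=\sqrt sH+Z$ and $\iota(s)=\II(H;U_s|W)$, so that $\iota(s)\le s\eta$. By data processing, $\II(A;U_s|W)$ and $\II(G;U_s|W)$ are at most $s\eta$. By \eqref{eq:maxent},
\[
\norm{\Exp[G|U_s,W]}^2\le g(1-e^{-s\eta})\le L^2s\eta\,.
\]
Together with \eqref{eq:spread} and $H=A-G$, this gives
\[
\norm{\Exp[H|U_s,W]}^2\le4L^2s\eta+2\Delta\,.
\]
By F4, $\iota'(s)\ge\eta-4L^2s\eta-2\Delta$. Integrating,
\begin{equation}\label{eq:iota}
\iota(s)\ge s\eta-2L^2s^2\eta-2s\Delta\,.
\end{equation}

\emph{Step 3: a large noise level.} Put $T=t+20L^2$ and $s=3/(2T)$, and let
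\[
\tilde G=G+\sqrt{T/3}\,Z'\,,\qquad\tilde H=H+\sqrt{2T/3}\,Z''\,.
\]
We have $\NN(\tilde H|W)=e^{\iota(s)}/s$ and $\norm{\tilde H}^2=(1+s\eta)/s\le e^{s\eta}/s$. By \eqref{eq:iota},
\begin{equation}\label{eq:r1}
r_1:=\frac{\NN(\tilde H|W)}{\norm{\tilde H}^2}\ge e^{\iota(s)-s\eta}\ge1-\frac{9L^2\eta}{2T^2}-\frac{3\Delta}T\,.
\end{equation}
By F1, $\NN(\tilde G|\tilde H,W)\ge ge^{-s\eta}+T/3$. Hence
\begin{equation}\label{eq:r2}
r_2:=\frac{\NN(\tilde G|\tilde H,W)}{\norm{\tilde G}^2}\ge1-\frac{gs\eta}{g+T/3}\ge1-\frac{9L^2\eta}{2T^2}\,.
\end{equation}

Since $\langle\tilde G,\tilde H\rangle=0$, the best scalar multiple of $\tilde G+\tilde H$ estimates $\tilde H$ with error $\norm{\tilde G}^2\norm{\tilde H}^2/(v+T)$. The chain rule and \eqref{eq:maxent} give
\begin{equation}
\NN(A+\sqrt TZ|W)=\frac{\NN(\tilde H|W)\,\NN(\tilde G|\tilde H,W)}{\NN(\tilde H|\tilde G+\tilde H,W)}\ge(v+T)\,r_1r_2\,.
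\end{equation}
Both $r_1$ and $r_2$ are at most one, so $r_1r_2\ge r_1+r_2-1$. Using \eqref{eq:r1}, \eqref{eq:r2}, $v\le T/20$ and $\eta\le v-\nu$, we obtain
\begin{subequations}
\begin{align}
\NN(A+\sqrt TZ|W)&\ge v+T-\frac{21}{20}\Bigl(\frac{9L^2\eta}T+3\Delta\Bigr)\\
&\ge\nu+T+\Bigl(1-\frac{10L^2}T\Bigr)(v-\nu)-\frac72\Delta\\
&\ge\nu+T+\Bigl(1-\frac{10L^2}T\Bigr)(v-\nu-7\Delta)\,.\label{eq:largeT}
\end{align}
\end{subequations}
The last step uses $1-10L^2/T\ge1/2$.

\emph{Step 4: returning to noise level $t$.} By F2 and \eqref{eq:largeT},
\[
\NN(A+\sqrt tZ|W)\ge\nu+t+\frac{t\,(t+10L^2)}{(t+20L^2)^2}\,(v-\nu-7\Delta)\,.
\]
Since $(t+10L^2)(t+40L^2)\ge(t+20L^2)^2$, this proves \eqref{eq:stab}. \hfill$\square$

\medskip
We now combine the lemmas. Let $y=(v-\nu-7\Delta)^+$, so that $v\le\nu+7\Delta+y$. By \eqref{eq:ratio} and \eqref{eq:stab},
\begin{equation}\label{eq:master}
e^{\II(W;Y_0)}\le\frac{(m^2+7\Delta+\nu+t)+y}{(\nu+t)+\frac{t}{t+40L^2}\,y}
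\le1+\max\Bigl\{\frac{m^2+7\Delta}{1+Q_+(u)}\,,\ \frac{40L^2}t\Bigr\}\,.
\end{equation}
Here we bounded a ratio of sums by the larger of the two ratios, and used $\nu+t\ge1+Q_+(u)$ from Lemma~\ref{lem:epi}. By Fano's inequality, $R\le\frac12\II(W;Y_0)+o(1)$ along any reliable sequence of codes.

\emph{Part (a).} From \eqref{eq:Delta},
\[
M(u)-M(q)\ge\sum_k\frac{\abs{b_k}(q_k-u_k)}{2\sqrt{1+P_k}}=\frac\Delta{2L}\,.
\]
Also $M(u)+M(q)\ge2\sqrt{P_0}\ge14L$ by \eqref{eq:strong}. Multiplying the two inequalities gives
\[
m^2+7\Delta\le M(q)^2+7\Delta\le M(u)^2\,.
\]
The distortion constraints force $\liminf u_k\ge p_k$. The function $M(u)^2/(1+Q_+(u))$ is continuous and nonincreasing in each coordinate. The first term of the maximum in \eqref{eq:master} is therefore at most $M(p)^2/(1+Q_+(p))+o(1)$. By \eqref{eq:strong}, so is the second. This proves \eqref{eq:dms}.

\emph{Part (b).} Let $\theta=P_0/(1+Q_+(P))$, so that $\theta\ge50L^2/t$. Let
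\[
\zeta=\min_k\frac{1+u_k}{1+P_k}\in(0,1]\,.
\]
Then $\Delta\le(1-\zeta)L^2$ and $u_k\ge\zeta P_k-(1-\zeta)$. Take $\lambda$ optimal for $Q_+(P)$. Since $\sum_k\lambda_kb_k^2\le\beta$,
\[
1+Q_+(u)\ge1+\sum_k\lambda_kb_k^2u_k\ge\zeta\,(1+Q_+(P))+(1-\zeta)\,t\,.
\]
With $m^2\le P_0$ we get
\[
\zeta\,\frac{m^2+7\Delta}{1+Q_+(u)}\le\frac{\zeta P_0+(1-\zeta)\,7L^2}{\zeta\,(1+Q_+(P))+(1-\zeta)\,t}\le\theta\,.
\]
So \eqref{eq:master} gives $e^{\II(W;Y_0)}\le1+\theta/\zeta\le(1+\theta)/\zeta$. Finally, the distortion constraints give $\limsup1/\zeta\le\max_k(1+P_k)D_k$. This proves \eqref{eq:noshare}.
\end{IEEEproof}

\bigskip
We measure the rate of sensor $k$ by $R_k=\frac12\log(1/D_k)$, the rate--distortion function of its source.

\begin{cor}\label{cor:sum}
Consider the many-to-one IFC with no sharing. If $\beta<1$, $P$ is balanced and \eqref{eq:strong} holds for $p=P$, then
\begin{equation}\label{eq:sum}
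\max\Bigl(R+\sum_kR_k\Bigr)=\CC\Bigl(\frac{P_0}{1+Q(P)}\Bigr)+\sum_k\CC(P_k)\,.
\end{equation}
At $D_k=1/(1+P_k)$, revealing $W$ to all sensors and to their receivers does not raise the primary rate.
\end{cor}

\begin{IEEEproof}
The terms $\frac12\log((1+P_k)D_k)=\CC(P_k)-R_k$ in \eqref{eq:noshare} are nonnegative, so their maximum is at most their sum. The last claim is Theorem~\ref{thm:main}(a) with $p=P$.
\end{IEEEproof}

\medskip
Without the threshold, the same value is correct up to a gap.

\begin{cor}\label{cor:gap}
Consider the many-to-one IFC with no sharing, $\beta<1$ and any $P_0>0$. Let $p\ge0$, and suppose that the infimum in \eqref{eq:dual} is attained at some $p'\le P$. Then the largest primary rate $R^*$ at distortions $1/(1+p_k)$ satisfies
\begin{equation}
\CC\Bigl(\frac{P_0}{1+Q_+(p)}\Bigr)\le R^*\le\CC\Bigl(\frac{P_0+L^2}{1+Q_+(p)}\Bigr)\,.
\end{equation}
The gap is at most half a bit for $P_0\ge L^2$, and tends to zero as $P_0\to\infty$.
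\end{cor}

\begin{IEEEproof}
For the lower bound, use the scheme above with powers $p'$ and no relaying of $W$. For the upper bound, \eqref{eq:ratio} and F1 give $e^{\II(W;Y_0)}\le1+(P_0+v)/(\nu+t)$. Now use $v\le L^2$, Lemma~\ref{lem:epi} and $\liminf u_k\ge p_k$.
\end{IEEEproof}

For nonsingular $\Sigma$ the infimum in \eqref{eq:dual} is always attained. Corollary~\ref{cor:gap} then applies to every distortion vector once the sensors have enough power.

\medskip
\begin{rem}\label{rem:balanced}
Let $x_k=\abs{b_k}\sqrt{p_k}>0$. The vector $p$ is balanced in each of the following cases.
\begin{enumerate}
\item \emph{Homogeneous fields.} Let $\Sigma$ be invariant under a transitive group of permutations, as for a stationary field on a ring or torus, and let all $x_k=x$. Then
\[
Q(p)=Kx^2\lambda_{\min}(\Sigma)\,.
\]
To see this, take $\lambda_k=\lambda_{\min}(\Sigma)$, and take $(b_jb_k\Gamma_{jk})$ proportional to the projection on the lowest eigenspace, whose diagonal is constant. The interference is thus reduced by a factor equal to the minimum of the spatial spectrum.

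\item \emph{One common factor.} Let $\Sigma_{jk}=\rho_j\rho_k$ for $j\ne k$, with $\abs{\rho_k}\le1$. Suppose that no $\abs{\rho_k}x_k$ exceeds the sum of the others. Then
\[
Q(p)=\sum_k(1-\rho_k^2)x_k^2\,.
\]
Take $\lambda_k=1-\rho_k^2$, and choose the $\xi^{(k)}$ so that the vectors $b_k\rho_k\xi^{(k)}$ form a closed polygon.

\item \emph{Diagonal dominance.} Suppose that $\sum_{j\ne k}\abs{\Sigma_{jk}}x_j\le x_k$ for all $k$. Let $\lambda$ solve the dual of \eqref{eq:Q}, which is \eqref{eq:Qplus} without the sign constraint. Complementary slackness gives
\[
\lambda_kx_k^2=x_k^2+\sum_{j\ne k}b_jb_k\Sigma_{jk}\Gamma_{jk}\ge0\,,
\]
so $\lambda$ is feasible in \eqref{eq:Qplus}.
\end{enumerate}
The last case shows that, for every $K$, balance holds on an open set of fields, gains and powers. No exact matching of source and channel is required.
\end{rem}

\medskip
\begin{rem}
For $K=1$ and $p_1=\alpha P_1$ we have $Q=Q_+=b_1^2\alpha P_1$, and \eqref{eq:dms} is the boundary found in \cite{WVA06}. In that case \eqref{eq:strong} is not needed, and dirty paper coding takes the place of removability \cite{WVA07,JV09}. In \cite{WVA06} the transmitter genie did not improve on earlier outer bounds. Corollary~\ref{cor:sum} shows that, under its hypotheses, this genie gives the exact corner point for correlated sensors.
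\end{rem}

\medskip
\begin{rem}\label{rem:needed}
Some lower bound on $P_0$ is necessary. Take $K=2$, $a_k=0$, $b_1=b_2=b$, $P_1=P_2$ and $\Sigma_{12}=\rho\in(\frac12,1)$. Then $P$ is balanced and $Q(P)=2b^2P_1(1-\rho)$. Suppose that
\begin{equation}\label{eq:small}
1+P_0+Q(P)<b^2(1+P_1)\,,
\end{equation}
which holds for any $b$ and $P_0$ when $P_1$ is large.

Let Sensor 1 move a small power $\epsilon$ to a digital layer of rate $\CC(\epsilon/(1+P_1-\epsilon))$. The layer carries a Wyner--Ziv refinement of $S_1$ \cite{EK11}, with its index randomly shifted so that it is independent of the field. Receiver 1 still attains $1/(1+P_1)$. By \eqref{eq:small}, Receiver 0 can also decode this layer first and remove it. The remaining interference power is
\[
b^2\bigl(2P_1-\epsilon-2\rho\sqrt{P_1(P_1-\epsilon)}\bigr)=Q(P)-b^2(1-\rho)\epsilon+O(\epsilon^2)\,,
\]
so \eqref{eq:sum} fails. For fixed $\rho$ and $b$, a threshold linear in the interference power is thus necessary, while \eqref{eq:strong} is quadratic.
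\end{rem}

\bigskip
As a numerical example, take three sensors with pairwise correlation $\rho=0.9$, $P_k=100$, $b_k^2=0.1$ and $a_k=0$, and let $P_0=30000$. Condition \eqref{eq:strong} holds. Table~\ref{tab:ex} compares three schemes, each of which gives every sensor distortion $1/101$. The interference powers are $3b_1^2P_1$, $(3-2\rho)b_1^2P_1$ and $3(1-\rho)b_1^2P_1$. The advantage of the optimal scheme over the other two therefore grows without bound as $\rho\to1$ and the powers increase.

\begin{table}[hbtp]
\centering
\caption{Primary rate for three equicorrelated sensors}
\label{tab:ex}
\begin{tabular}{lcc}
\hline
Scheme at the sensors & Interference power & $R$ (bits per use)\\
\hline
Independent Gaussian codebooks, as in \eqref{eq:AV} & 30 & 4.96\\
Scalar uncoded, best choice of signs & 12 & 5.59\\
Theorem~\ref{thm:main} (optimal) & 3 & 6.44\\
\hline
\end{tabular}
\end{table}

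\section{Conclusions and Future Work}

For weak interference, balanced powers and a primary above the threshold \eqref{eq:strong}, we found the exact cost that separately encoding sensors impose on a primary link. This was done at the sum-rate point of the many-to-one IFC, and at every balanced point with degraded message sets and a removable primary signal. In these cases the field splits into a common part and independent parts. Rotated uncoded transmission cancels the common part entirely, and no code achieves a higher primary rate.

We have not determined the whole region. Three problems remain: (i) unbalanced points, where a sensor would like to spend more power on cancellation; (ii) the true threshold on $P_0$, between the linear order of Remark~\ref{rem:needed} and the quadratic order of \eqref{eq:strong}; and (iii) networks in which the sensors also interfere at each other's receivers.

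\end{document}
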